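\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{SGD's Final Iterate When Noise Dominates:\\ The Critical Dimension Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On non-smooth convex functions with bounded stochastic gradients, the final iterate of constant step size SGD attains the optimal rate $1/\sqrt T$ on the line, and it loses a factor $\log T/\log\log T$ in every fixed dimension $d\ge2$. This known worst case allows the sub-gradients to be as large as the noise. The one-dimensional examples of Liu and Lu have an additional parameter: the slope of the objective is only an $\epsilon$ fraction of the size of the oracle's output. We ask how the dependence on dimension changes when $\epsilon$ is small.

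We find that the boundary moves up by exactly one dimension. In the plane we prove an $O((1+\epsilon\log T)/\sqrt T)$ upper bound for every convex function, convex domain and adaptive oracle. Hence the final iterate is optimal whenever $\epsilon=O(1/\log T)$. The second term of the bound is tight up to a factor $\log\log T$. In three dimensions we show that the entire $\log T/\log\log T$ loss remains, even for $\epsilon=T^{-0.49}$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) \cite{RM} minimizes a convex function $f$ over a convex set $X\subset\R^d$ through the update
\begin{equation}\label{sgd}
x_{t+1}=\Pi_X(x_t-\eta\hat g_t),\qquad t=0,\dots,T-1,
\end{equation}
where $\hat g_t$ is an unbiased estimate of a sub-gradient at $x_t$. If $\|\hat g_t\|\le G$ and $X$ has diameter $D$, then with $\eta=D/(G\sqrt T)$ the average of the iterates has the optimal error $O(GD/\sqrt T)$. For the final iterate $x_T$, which is what one usually returns, the dimension-free rate is worse by a factor $\log T$ \cite{SZ,HLPR}.

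Koren and Segal \cite{KS} asked what happens in fixed dimension. Liu and Lu \cite{LL} proved that a factor of at least $\log d$ is lost. Beretta, Cesari, Colomboni and Paudice \cite{BCCPc} recently determined the worst case: nothing is lost for $d=1$, and $\log T/\log\log T$ is lost for every fixed $d\ge2$.

The two halves of \cite{LL} concern very different oracles. The lower bounds use no noise, and the objective has slope of order $G$. The upper bounds start from the example of \cite{KS}, in which $f(x)=\epsilon|x|$ and the oracle returns $\pm1$. They cover one-dimensional ``nearly linear'' functions, whose slope lies in $[c\epsilon G,\epsilon G]$ away from the minimum. For small $\epsilon$, each answer of such an oracle is almost pure noise. We keep the upper bound $\epsilon G$ on the slope, drop the lower bound, and leave the line.

\medskip
\textbf{Question:} \emph{In which dimensions is the final iterate optimal when the slope of $f$ is much smaller than the noise?}
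\medskip

There are two tempting answers. One is that the loss should fade as $\epsilon\to0$, because the deterministic hard instances make the iterates bounce between steep faces. The other is that $\epsilon$ should hardly matter. Over $1/\epsilon^2$ steps the drift and the noise are comparable, so a small slope seems only to shorten the horizon to $\epsilon^2T$. We show that the first answer is right in the plane and the second is right in three dimensions.

The reason is geometric. To raise the final value, the oracle keeps the iterates on the sides of a narrow valley and away from its floor. In three dimensions the iterates can circle around the floor. In the plane they have to cross it, and one step can jump only over a part of the valley of height $O(\epsilon\eta G^2)$. Most of our work goes into showing that a planar oracle has no other way to do harm.

We prove the following.
\begin{itemize}
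\item For $d=2$, the final iterate has error $O((1+\epsilon\log T)\,GD/\sqrt T)$, with an exponential tail (Theorem~\ref{upper}). We assume no smoothness or growth of $f$. The noise may be degenerate and may depend on the whole history. This improves on the bound of \cite{BCCPc} whenever $\epsilon=o(1/\log\log T)$, and it gives the optimal rate for $\epsilon=O(1/\log T)$.
\item For $d\ge3$, the error can be of order $\frac{\log(\epsilon^2T)}{\log\log(\epsilon^2T)}\,GD/\sqrt T$. For $d=2$ it can be $\epsilon$ times this quantity (Theorem~\ref{lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Work & Dimension & Oracle & Factor lost\\ \hline
\cite{LL} & $d\le T$ & exact & $\Omega(\log d)$\\
\cite{BCCPb} & any & exact & $\Theta(\min\{d,\log T\})$\\
\cite{LL} & $1$ & bounded, $f$ nearly linear & $O(1)$\\
\cite{BCCPc} & $1$ & bounded & $\Theta(1)$\\
\cite{BCCPc} & fixed $d\ge2$ & bounded & $\Theta(\log T/\log\log T)$\\ \hline
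This paper & $2$ & bounded, slope $\epsilon$ & $O(1+\epsilon\log T)$\\
This paper & $2$ & bounded, slope $\epsilon$ & $\Omega(1+\epsilon\log T/\log\log T)$\\
This paper & $d\ge3$ & bounded, slope $\epsilon$ & $\Omega(\log T/\log\log T)$\\ \hline
\end{tabular}
\caption{Worst-case error of the final iterate in units of $GD/\sqrt T$, for the standard constant step size. In the last two rows $\epsilon\ge T^{-0.49}$.}
\end{table}

\subsection{Related works}

Shamir and Zhang \cite{SZ} proved the dimension-free logarithmic upper bound. Harvey et al.\ \cite{HLPR} matched it in dimension $T$, and Zamani and Glineur \cite{ZG} found the exact deterministic rate. Schedules designed for a known horizon remove the logarithm \cite{JNN}.

In fixed dimension, the deterministic problem was settled in \cite{BCCPb}. On the line, the logarithm returns if only the variance of the noise is bounded \cite{BCCPa}, or if the step sizes are $1/\sqrt t$ \cite{BCC}. Cesari and Colomboni \cite{CC} obtain the optimal rate in every fixed dimension when the oracle comes from i.i.d.\ convex sample losses. Their proof uses the convexity of each sample loss, which a general oracle does not provide.

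The closest work is \cite{BCCPc}. Its main theorem takes the worst case over all slopes and noise levels below a common bound, and it gives the same order for $d=2$ and $d=3$. For constant $\epsilon$ our lower bound is theirs. Our construction, like theirs, gains a fixed amount of objective value in each of a sequence of stages. What is new in it is the dependence on $\epsilon$.

We borrow several other ideas. The oracle that idles at the minimizer until the right moment is from \cite{LL}. Climbing by bouncing between opposite faces appears in \cite{BCCPb}. Noise tangent to a circle is familiar from stochastic representations of curvature flow \cite{ST}. Davis and Drusvyatskiy \cite{DD} used the Moreau envelope as a potential for SGD.

\subsection{Organization}

Section 2 fixes the model and collects standard tools. Section 3 gives both lower bounds through one construction. Section 4 proves the planar upper bound, and Section 5 lists what remains open.

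\section{Preliminaries}

Norms are Euclidean, and $B(x,r)$ is a closed ball. A sub-gradient of $f:X\to\R$ at $x$ is a vector $g$ with $f(x')\ge f(x)+g\cdot(x'-x)$ for all $x'\in X$. We write $\E_t$ for expectation given the history before $\hat g_t$ is drawn. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{definition}[Instance of slope $\epsilon$]
Let $0<\epsilon\le1$. An instance of slope $\epsilon$ consists of a closed convex set $X\subset\R^d$, a convex $\epsilon G$-Lipschitz function $f:X\to\R$ attaining its minimum $f^*$, a point $x_0\in X$, and an oracle. The oracle may depend on time and on the history. Its output satisfies $\|\hat g_t\|\le G$, and $g_t=\E_t\hat g_t$ is a sub-gradient at $x_t$ with $\|g_t\|\le\epsilon G$.
\end{definition}

The following result is needed only for the comparison in Corollary~\ref{cor}.

\begin{theorem}[{\cite[Theorem 1]{BCCPc}}, bounded noise]\label{known}
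Suppose that the Lipschitz constant, $\|g_t\|$ and $\|\hat g_t-g_t\|$ are at most $1$, and that $x_0$ is within distance $D$ of a minimizer. The worst-case value of $\E f(x_T)-f^*$ is of order $\min\{D,D^2/(\eta T)\}+\eta b$. Here $b=1$ for $d=1$, and $b=\max\{1,\log T/\log(e+(\log T)/d)\}$ for $d\ge2$.
\end{theorem}

In all proofs we divide lengths by $\eta G$ and function values by $\eta G^2$. This preserves $\epsilon$ and makes $\eta=G=1$. We write $x_{t+1}=x_t-\hat g_t-n_t$, where $n_t$ is the correction made by the projection. Then $\|x_{t+1}-x_t\|\le1$. For every $w\in X$ we have $n_t\cdot(x_{t+1}-w)\ge0$ and
\begin{equation}\label{step}
\|x_{t+1}-w\|^2\le\|x_t-w\|^2-2\hat g_t\cdot(x_t-w)-2n_t\cdot(x_{t+1}-w)+1.
\end{equation}

We measure the remaining time by a scale $s_t\ge100$ with $s_{t+1}^2=s_t^2-1$. Put $\omega_t=1/s_{t+1}-1/s_t$. We often use the elementary bounds
\begin{equation}\label{sums}
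\frac1{3s_{t+1}^3}\le\omega_t\le\frac1{2s_ts_{t+1}^2},\qquad
\sum_{a\le t<b}\frac1{s_{t+1}}\le2s_a,\qquad
\sum_{a\le t<b}\frac1{s_{t+1}^3}\le\frac3{s_b}.
\end{equation}

From martingale theory we need optional stopping, Hoeffding's lemma and two maximal inequalities. A nonnegative supermartingale satisfies $\Pr[\max_t W_t\ge a]\le W_0/a$ (Ville). A martingale started at $0$ satisfies $\Pr[\max_t\|N_t\|\ge a]\le\E\|N_T\|^2/a^2$ (Kolmogorov).

\section{Lower bounds}

\begin{theorem}\label{lower}
Let $d\ge2$, $\eta>0$ and $\epsilon^2T\ge C$. There is an instance of slope $\epsilon$ on a ball of diameter $\eta G\sqrt T$, started at a minimizer, such that with probability at least $1/2$,
\[
f(x_T)-f^*\ge c\,\eta G^2\,\frac{\log(\epsilon^2T)}{\log\log(\epsilon^2T)}\times
\begin{cases}\epsilon&\text{if }d=2,\\ 1&\text{if }d\ge3.\end{cases}
\]
\end{theorem}

\begin{proof}
Extra coordinates can be ignored, so let $d\in\{2,3\}$. Write $x=(w,r)\in\R^{d-1}\times\R$. Set
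\[
\lambda=\frac{\epsilon}{100},\qquad
R=\begin{cases}1/4&\text{if }d=2,\\ 1/\epsilon&\text{if }d=3,\end{cases}\qquad
\delta=\frac{\lambda R}8 .
\]
Thus $\delta=\epsilon/3200$ for $d=2$, and $\delta=1/800$ for $d=3$.

Let $m$ be the largest integer with $(240m)^{2m+1}\le\epsilon\sqrt T/4$. Then $m\ge10$, and $m$ has order $\log(\epsilon^2T)/\log\log(\epsilon^2T)$. With $Q=240m$, define
\[
S_j=Q^{2(m-j)+3}\lceil1/\epsilon\rceil\quad(1\le j\le m+1),\qquad
c_j=\frac{4S_{j+1}}Q\quad(0\le j\le m).
\]
Note that $S_1\le\sqrt T/2$. Let $p_0=0$ and $p_i=\delta/(QS_i)$ for $1\le i\le m$. Our function is
\[
f=\max_{0\le i\le m}H_i,\qquad
H_i(w,r)=i\delta-p_ir+\lambda\|w\|+\mathbf 1\{i\text{ odd}\}\,\lambda\,(\|w\|-R/2).
\]
It is convex, nonnegative and $\epsilon$-Lipschitz. Let $i(x)$ be the least maximizing index. For odd $j$, we say that $w$ is \emph{in mode $j$} if $\|w\|=R$. For even $j$, we say so if $\|w\|\le R/4$.

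\begin{claim}\label{active}
If $r\ge c_j$, then $i(x)\le j+1$. If moreover $w$ is in mode $j$, then $i(x)\le j$.
\end{claim}
\begin{proof}
For $i\ge j+2$ we have $p_ic_j\ge4\delta$, so $H_i-H_{i-2}\le2\delta-p_ir/2\le0$. In mode $j<m$ we also have $H_{j+1}-H_j\le\delta-\lambda R/4<0$.
\end{proof}

In particular $x_0=(0,c_0)$ has value $0$ and is a minimizer. Put $s_t^2=T-t+S_{m+1}^2$. The oracle returns $0$ until $s_t=S_1$. For $1\le j\le m$, \emph{stage $j$} consists of the times with $S_{j+1}<s_t\le S_j$.

During the stages, $g_t$ is the gradient of $H_{i(x_t)}$, with $w$-component $0$ if $w_t=0$. Let $\bar w$ be the $w$-component of $x_t-g_t$. The oracle chooses its noise so that $w_{t+1}$ is as follows.
\begin{itemize}
\item In even stages, $w_{t+1}=\bar w$.
\item In odd stages with $d=2$, $w_{t+1}=\pm R$, with probabilities that give mean $\bar w$.
\item In odd stages with $d=3$, $w_{t+1}=\bar w\pm\min\{1/4,\sqrt{R^2-\|\bar w\|^2}\}\,v$, where the sign is fair and $v$ is a unit vector orthogonal to $\bar w$.
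\end{itemize}
By induction, $\|w_t\|\le R$, $\|\bar w\|\le R$ and $\|w_{t+1}-w_t\|\le1/2$. Let $N=\lceil100/\epsilon^2\rceil$, which is at most $S_j^2/2$ for every $j$.

\begin{claim}\label{mode}
After the first $N$ steps of stage $j$, $w_t$ is in mode $j$ for the rest of the stage.
\end{claim}
\begin{proof}
In an even stage, $\|w_t\|$ drops by at least $\lambda$ per step until it is at most $2\lambda\le R/4$, and then it stays at most $2\lambda$. In an odd stage with $d=2$, one step suffices. In an odd stage with $d=3$, we have $\|\bar w\|^2\ge\|w_t\|^2-4\lambda R=\|w_t\|^2-1/25$. Therefore $\|w_{t+1}\|^2\ge\min\{R^2,\|w_t\|^2+1/50\}$.
\end{proof}

It remains to define the noise in $r$. Let $c(t)=c_{j-1}$ during the first $N$ steps of stage $j$, and $c(t)=c_j$ during the rest of it. Put $\xi_t=r_t/s_t$, and let $\sigma$ be the first time with $\xi_t\ge1/2$. If $t<\sigma$ and $r_t\ge c(t)+1/2$, the oracle adds a fair $\pm1/2$ to the $r$-component. Otherwise it adds nothing.

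The drift of $r_t$ is $p_{i(x_t)}\ge0$, so $r_t\ge c(t)$ throughout the stages. By Claims~\ref{active} and~\ref{mode}, the drift is at most $p_j$ during all of stage $j$. It follows that $\|\hat g_t\|\le1$ and
\[
\|x_t\|\le R+S_1/2+1+\sum_jp_jS_j^2\le S_1 .
\]
So we may take $X=B(0,\sqrt T/2)$, and the projection never acts.

\begin{claim}
$\Pr[\sigma\le T]\le1/2$.
\end{claim}
\begin{proof}
Let $\Psi_t=\xi_t-\xi_t^2$, and let $t<\sigma$ be in stage $j$. We have $\E_t\xi_{t+1}\le\xi_t+r_t\omega_t+p_j/s_{t+1}$.

If noise is added, then $\E_t\xi_{t+1}^2-\xi_t^2\ge1/(4s_{t+1}^2)\ge r_t\omega_t$. If not, then $\xi_{t+1}^2\ge\xi_t^2$ and $r_t\le2c(t)$. In both cases
\[
\E_t\Psi_{t+1}-\Psi_t\le\frac{p_j}{s_{t+1}}+\frac{c(t)}{s_{t+1}^3}.
\]
By \eqref{sums} and $N\le S_j^2/2$, the sum of the right side over stage $j$ is at most
\[
2p_jS_j+\frac{3c_j}{S_{j+1}}+\frac{\sqrt2\,c_{j-1}}{S_j}\le\frac{20}Q .
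\]
At the start of stage $1$ we have $\Psi\le4/Q$. Hence $\E\Psi_{\sigma\wedge T}\le24m/Q=1/10$. Before $\sigma$ we have $\Psi\ge0$. At $\sigma$ we have $\xi\in[0.5,0.6]$, so $\Psi\ge1/5$. The claim follows from Markov's inequality.
\end{proof}

If $\sigma>T$, then $r_T<S_{m+1}/2$, and so $f(x_T)\ge H_m(x_T)\ge(m-5)\delta\ge m\delta/2$.
\end{proof}

\section{Upper bound in two dimensions}

\begin{theorem}[Main result]\label{upper}
Consider any instance of slope $\epsilon$ in $\R^2$, any $\eta>0$ and any $T\ge2$. Suppose that $x_0$ is within distance $D$ of a minimizer. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
f(x_T)-f^*\le\frac{D^2}{2\eta T}+C\eta G^2(1+\epsilon\log T)\log\frac e\beta .
\]
In particular, $\E f(x_T)-f^*\le D^2/(2\eta T)+C\eta G^2(1+\epsilon\log T)$.
\end{theorem}

Put $\kappa=1+\epsilon\log T$. We follow the Moreau envelope of $f$ at the scale of the remaining noise. We show that from any state, with constant probability, it never rises by more than $O(\kappa)$.

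The proof tracks the directions in which $f$ barely increases near the iterate. At a cost of $O(\kappa)$ in the envelope, this set of directions can be made to widen (Sections~\ref{s:line} and~\ref{s:corner}). After a bounded number of rounds it contains an obtuse arc. At that point, the iterates move into a fixed sub-level set and stay there, or the horizon is reached first (Section~\ref{s:wall}).

\subsection{The envelope}

Let $s_t^2=T-t+10^4$, and define
\[
M_t=\min_{z\in X}\Big\{f(z)+\frac{\|x_t-z\|^2}{2s_t^2}\Big\}.
\]
Let $z_t$ be the minimizer. Its optimality condition is
\begin{equation}\label{prox}
f(x)\ge f(z_t)+\frac{(x_t-z_t)\cdot(x-z_t)}{s_t^2}\qquad(x\in X).
\end{equation}
A \emph{state} is a pair $(t,x_t)$. We call the state, or the time $t$, \emph{calm} if $\|x_t-z_t\|\le2s_t$.

\begin{lemma}\label{wait}
We always have $M_{t+1}\le M_t+2$. Moreover, let $\sigma\le T$ be a stopping time and let $B\ge1$. Let $\sigma'$ be the first calm time $t\ge\sigma$ with $s_t\le s_\sigma/B$, or $T$ if there is none. With probability at least $0.99$, we have $M_t\le M_\sigma+2\log B+20$ for all $t\in[\sigma,\sigma']$.
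\end{lemma}
\begin{proof}
Write $v=x_t-z_t$, $\tau=s_t^2$ and $\tau'=\tau-1$. Using $z_t$ as a competitor at time $t+1$ gives
\[
M_{t+1}\le M_t+\frac{\|v\|^2}{2\tau\tau'}-\frac{\hat g_t\cdot v}{\tau'}+\frac1{2\tau'}.
\]
By \eqref{prox}, $g_t\cdot v\ge f(x_t)-f(z_t)\ge\|v\|^2/\tau$. In particular $\|v\|\le\tau$, which yields the first assertion. Hoeffding's lemma gives
\[
\E_te^{(M_{t+1}-M_t)/4}
\le\exp\Big(\frac1{8\tau'}-\frac{\|v\|^2}{8\tau\tau'}+\frac{\|v\|^2}{32\tau'^2}\Big)
\le\exp\Big(\frac1{8\tau'}\Big(1-\frac{\|v\|^2}{2\tau}\Big)\Big).
\]
The right side is at most $(s_t/s_{t+1})^{1/2}$, and it is at most $1$ if $t$ is not calm.

Let $\sigma''$ be the first time $t\ge\sigma$ with $s_t\le s_\sigma/B$ or $t=T$. Then $e^{M_t/4}s_{t\wedge\sigma''}^{1/2}$ is a supermartingale on $[\sigma,\sigma']$, and $s_{\sigma''}\ge s_\sigma/(2B)$. Ville's inequality bounds the failure probability by $\sqrt2e^{-5}<0.01$.
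\end{proof}

Fix $A=10^6$.

\begin{definition}[Flat directions]
A unit vector $v$ is \emph{flat} at time $t$ if $z_t+As_tv\in X$ and $f(z_t+As_tv)\le f(z_t)+1$. A calm state is
\begin{itemize}
\item a \emph{ray} state if it has a flat direction;
\item a \emph{line} state if it has two flat directions at an angle of at least $179^\circ$;
\item a \emph{corner} state if it has an arc of $85^\circ$ of flat directions;
\item a \emph{wall} state if it has an arc of $130^\circ$ of flat directions.
\end{itemize}
\end{definition}

\begin{definition}
A family of states \emph{leads to} a second family if the following holds for every run started from a state $(t,x_t)$ of the first. There is a stopping time $t'\in[t,T]$ such that, with probability at least $1/2$, the envelope is at most $M_t+O(\kappa)$ throughout $[t,t']$, and either $t'=T$ or the state at $t'$ is in the second family. The implied constant must be absolute.
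\end{definition}

By Lemma~\ref{wait} with $B=1$, arbitrary states lead to calm states.

\subsection{Starting from a calm state}

From here through Section~\ref{s:wall}, the run starts from a fixed calm state before the horizon. We renumber its time as $0$ and keep the value of $\kappa$. We translate so that $z_0=0$ and $f(0)=0$, and we write $s=s_0$. Then $M_0\ge0$ and $\|x_0\|\le2s$. By \eqref{prox}, $f(x)\ge-2\|x\|/s$ on $X$.

Let $k=C_0\kappa$, where $C_0$ is a sufficiently large absolute constant. Constants written $C$ do not depend on $C_0$, while those in $O(\kappa)$ may. Define
\[
X_0=X\cap B(0,100s),\qquad K=\{x\in X_0:f(x)\le k\},\qquad K'=\{x\in X_0:f(x)\le k/2\}.
\]
Note that $f\ge-200$ on $X_0$. Put $\Delta_t=\dist(x_t,K)$ and $\Delta'_t=\dist(x_t,K')$. Let $\theta$ be the first time with $\|x_t\|>50s$, or $\Delta_t\ge10s_t$, or $t=T$. For $t\le\theta$ we have $x_t\in X_0$ and $M_t\le k+60$.

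\begin{lemma}\label{local}
With probability at least $0.99$, $\|x_t\|\le50s$ for all $t\le T$.
\end{lemma}
\begin{proof}
By \eqref{step}, $\E_t\|x_{t+1}\|^2\le\|x_t\|^2+4\|x_t\|/s+1\le(1+s^{-2})\|x_t\|^2+5$. So $(\|x_t\|^2+5s^2)(1+s^{-2})^{-t}$ is a supermartingale. Since $T\le s^2$, Ville's inequality bounds the failure probability by $9e/2500<0.01$.
\end{proof}

The next lemma controls excursions out of $K$.

\begin{lemma}\label{over}
For every stopping time $\sigma\le\theta$,
\[
1000\Pr[\Delta_\sigma\ge10s_\sigma]+\E\sum_{t<\sigma}\frac{\Delta_t}{s_{t+1}^3}
\le9+\frac{4000}k\,\E\sum_{t<\sigma}\frac{\Delta'_t}{s_{t+1}^3}.
\]
\end{lemma}
\begin{proof}
Let $t<\sigma$ and $v=x_t-\Pi_Kx_t$. If $v\ne0$, convexity along the segment from $\Pi_{K'}x_t$ to $x_t$ gives
\[
g_t\cdot v\ge f(x_t)-k\ge\frac{k\Delta_t}{2\Delta'_t}.
\]
We have $\Delta_{t+1}\le\|v-\hat g_t\|$, and the Hessian of $\|v\|^3$ has norm $6\|v\|$. Hence
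\[
\E_t\Delta_{t+1}^3\le\Delta_t^3-\frac{3k\Delta_t^2}{2\Delta'_t}+3\Delta_t+3
\le\Delta_t^3-151\Delta_t+\frac{4000\Delta_t'}k+3,
\]
where the second step is the AM--GM inequality. The final bound also holds if $v=0$.

Since $\Delta_t<10s_t$, we have $\Delta_t^3(s_{t+1}^{-3}-s_t^{-3})\le150\Delta_ts_{t+1}^{-3}$. So the expected increment of $(\Delta_t/s_t)^3$ is at most $(-\Delta_t+4000\Delta'_t/k+3)/s_{t+1}^3$. Sum over $t<\sigma$, and use $\Delta_0\le2s$ and \eqref{sums}.
\end{proof}

New flat directions will come from waiting until the scale has shrunk.

\begin{lemma}\label{zoom}
Let $\sigma\le\theta$ be a stopping time. Define $\sigma'$ as in Lemma~\ref{wait} with $B=10^3A(k+200)$, and put $z'=z_{\sigma'}$. Call $w\in X$ a \emph{witness} if $f(w)\le k$ and $\|w-z'\|\ge s_\sigma/4$. With probability at least $0.98$, both of the following hold.
\begin{enumerate}
\item We have $\|x_t\|\le50s$ for all $t$, and $M_t\le O(\kappa)$ for all $t\le\sigma'$.
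\item If $\sigma'<T$, then $\|z'\|\le52s$ and $\|z'-x_{\sigma'}\|\le s_\sigma$. The direction from $z'$ to any witness is flat at time $\sigma'$. If two such directions make an angle of at most $179^\circ$, then the whole arc between them is flat.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from Lemmas~\ref{wait} and~\ref{local}. Suppose that it holds and that $\sigma'<T$. The bounds on $z'$ follow because $\sigma'$ is calm, and they give $f(z')\ge-200$. By convexity, $f\le f(z')+1$ on the segment from $z'$ to a witness, up to distance $s_\sigma/(4(k+200))\ge250As_{\sigma'}$. The last assertion follows from convexity and $250\cos89.5^\circ>1$.
\end{proof}

\subsection{Points and lines}\label{s:line}

\begin{lemma}\label{line}
Calm states lead to ray states, and line states lead to corner states.
\end{lemma}
\begin{proof}
For the first statement let $L=\{0\}$. For the second, let $w_\pm$ be the points at distance $1000s$ from $0$ in the two flat directions, and let $L$ be the line through them. This line passes within $9s$ of $0$, and $f\le1$ on the segment $[w_-,w_+]$. In both cases, the point of $L$ nearest to $x_t$ lies in $K'$ when $t<\theta$.

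Let $\rho=\max_{x\in K}\dist(x,L)$, attained at $w$. Then $\Delta'_t\le\rho+\Delta_t$ for $t<\theta$. Let $t^*$ be the first time with $s_t\le\rho$ or $t=T$, and let $\sigma=\theta\wedge t^*$. By \eqref{sums}, $\sum_{t<t^*}\rho/s_{t+1}^3\le C$. For large $C_0$, Lemma~\ref{over} therefore gives $\Pr[\Delta_\sigma\ge10s_\sigma]\le0.01$.

So with probability at least $0.97$, we have $\sigma=t^*$ and the conclusions of Lemma~\ref{zoom} hold. Suppose also that $\sigma'<T$. Then $s_\sigma\le\rho$.

If $L=\{0\}$, one of $0$ and $w$ is at distance at least $\rho/2$ from $z'$. It is a witness, so we have reached a ray state.

If $L$ is a line, consider the triangle with vertices $w_-,w,w_+$, on which $f\le k$. Since $\|w\|\le100s$ and $\|z'\|\le52s$, the perpendicular to $L$ through $z'$ meets this triangle in a segment of length at least $\rho/2$. One end of that segment is a witness. The point $w_+$ is also a witness, and its direction from $z'$ is within $4^\circ$ of being parallel to $L$. The two directions make an angle between $86^\circ$ and $94^\circ$, so we have reached a corner state.
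\end{proof}

\subsection{Rays and corners}\label{s:corner}

This is the central step, and the only one in which the size of $\epsilon$ matters. We enclose $K$ in a wedge and show that the iterates cannot stay close to its apex.

\begin{lemma}\label{corner}
Ray states lead to the union of line states and corner states. Corner states lead to wall states.
\end{lemma}
\begin{proof}
Let $-e$ be the flat direction of the ray state, or the middle of the flat arc of the corner state. Put $o=-Ase$, so that $o\in X$ and $f(o)\le1$.

\medskip\noindent\emph{The wedge.}
Let $e_\pm=e\pm e^\perp/200$, and let $w_\pm$ maximize $e_\pm\cdot x$ over $K$. Let $a$ be the point with $e_\pm\cdot a=e_\pm\cdot w_\pm$ for both signs. Since $0\in K\subset B(0,100s)$, we have $\|a\|\le150s$. For $x\in K$ we have $e\cdot(a-x)\ge\|a-x\|/201$.

Put $R=\|a-o\|$ and $e'=(a-o)/R$, so that $\|e'-e\|\le3\cdot10^{-4}$. We measure depth below $a$ in two ways:
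\[
\ell(x)=e'\cdot(a-x),\qquad r(x)=\frac{R^2-\|x-o\|^2}{2R}=\ell(x)-\frac{\|x-a\|^2}{2R}.
\]
On $K$ we have $r(x)\ge\|x-a\|/250$, and $r$ is $1.001$-Lipschitz on $X_0$. Therefore
\begin{equation}\label{wedge}
\frac{\|x-a\|}{250}-2\dist(x,K)\le r(x)\le\ell(x)\le\|x-a\|\qquad(x\in X_0).
\end{equation}
Write $r_t=r(x_t)$, and define the push away from the apex by
\[
b_t=\frac{g_t\cdot(x_t-o)+201}R+\frac{n_t\cdot(x_{t+1}-o)}R .
\]
Both terms are nonnegative when $x_t\in X_0$. By \eqref{step},
\begin{equation}\label{depth}
r_{t+1}\ge r_t+b_t-\frac{202}R+\frac{(\hat g_t-g_t)\cdot(x_t-o)}R .
\end{equation}

\medskip\noindent\emph{Scales.}
Let $\gamma\in(0,1)$ be a small absolute constant, chosen before $C_0$. Constants written $C$ do not depend on it. For $j\ge0$ let $S_j=2^{-j}s$ and $p_j=1/(\gamma S_j)$. Let $q_j$ minimize $f+p_j\ell$ over $K$, and put
\[
m_j=f(q_j),\qquad\rho_j=\ell(q_j)\ge0,\qquad\delta_j=p_j\rho_j .
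\]
Comparing $q_0$ with $0$ gives $m_0+\delta_0\le150/\gamma$. Comparing $q_{j+1}$ with $q_j$ gives $m_{j+1}+\delta_{j+1}\le m_j+2\delta_j$.

Let $J$ be the least index such that $\delta_0+\dots+\delta_J\ge k/20$ or $S_{J+2}\le s_T$. For $j\le J$ we get
\[
m_j+\delta_j\le150/\gamma+k/20\le k/4 .
\]
Thus $q_j\in K'$ and $\delta_j\le k$. Since $m_j<k$, the point $q_j$ minimizes the convex function $f+p_j\ell$ over all of $X_0$. That is,
\begin{equation}\label{tangent}
f(x)\ge m_j+p_j(\rho_j-\ell(x))\qquad(x\in X_0,\ j\le J).
\end{equation}

Let $t_j$ be the first time with $s_t\le S_j$ or $t=T$, and call $[t_j,t_{j+1})$ \emph{block $j$}. Let $\sigma$ be the minimum of $\theta$, of $t_{J+2}$, and of the first time with $\|x_t-a\|\ge10^4s_t$. Define
\[
P_j=\E\sum_{t_j\le t<t_{j+1}\wedge\sigma}\frac{b_t}{s_{t+1}},\qquad
U_j=\E\sum_{t_j\le t<t_{j+1}\wedge\sigma}\frac{\|x_t-a\|}{s_{t+1}^3}.
\]

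\begin{claim}\label{budget}
We have $\sum_j(P_j+U_j)\le C$ and $\Pr[\Delta_\sigma\ge10s_\sigma]\le0.01$.
\end{claim}
\begin{proof}
By \eqref{depth}, the expected increment of $r_t/s_t$ is at least $r_t\omega_t+(\E_tb_t-202/R)/s_{t+1}$. We also have $r_0/s_0\ge-C$ and $r_\sigma/s_\sigma\le C$. Summing over $t<\sigma$, and using \eqref{sums} and \eqref{wedge}, we obtain
\[
\sum_j(P_j+U_j)\le C(1+W),\qquad\text{where } W=\E\sum_{t<\sigma}\frac{\Delta_t}{s_{t+1}^3}.
\]
Next, $\Delta'_t\le\|x_t-a\|+\|q_J-a\|$ and $\|q_J-a\|\le250\rho_J\le250\gamma kS_J$. Since $s_\sigma\ge S_J/8$, Lemma~\ref{over} gives
\[
1000\Pr[\Delta_\sigma\ge10s_\sigma]+W\le9+\frac Ck\sum_jU_j+C\gamma .
\]
For small $\gamma$ and large $C_0$, the two inequalities imply the claim.
\end{proof}

Assume for now that $t_{J+2}<T$. Then $\sum_{j\le J}\delta_j\ge k/20$, and each block $j\le J+1$ has between $S_j^2/2$ and $S_j^2$ steps. We will show that $\sigma=t_{J+2}$ is unlikely.

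For $j\le J$, let $\nu_j$ be the first time $t\ge t_j$ with $\ell(x_t)>\rho_j/2$, or $t\ge\sigma$, or $t=t_{j+1}$. Let $E_j$ be the event $\{\nu_j<\sigma\wedge t_{j+1}\}$. If $\sigma=t_{J+2}$, then either $E_j$ occurs or $\nu_j=t_{j+1}$. The next two claims charge each alternative to the sums in Claim~\ref{budget}.

\begin{claim}\label{exit}
$\gamma\delta_j\Pr[E_j]\le C\big(U_{j+1}+\Pr[t_j<\sigma<t_{j+2}]+2^{-j}\big)$.
\end{claim}
\begin{proof}
On $E_j$ we have $r_{\nu_j}\ge\rho_j/2-CS_j^2/R$. By \eqref{depth}, $r_t+202t/R$ is a submartingale up to time $\sigma$. Hence, for every $t$ in block $j+1$,
\[
\frac{\rho_j}2\Pr[E_j]-\frac{CS_j^2}R\le\E[r_{t\wedge\sigma};E_j]
\le\E[\|x_t-a\|;t<\sigma]+CS_j\Pr[t_j<\sigma<t_{j+2}].
\]
Average over $t$ in that block and divide by $S_j$.
\end{proof}

\begin{claim}[Crossing the floor]\label{cross}
$\delta_j\Pr[\nu_j=t_{j+1}]\le C\big(\gamma\delta_j+P_j+2^{-j}+\epsilon\big)$.
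\end{claim}
\begin{proof}
We drop the index $j$ from $q,m,p,\rho,\delta,S,\nu$. Sums run over $t_j\le t<\nu$. For these $t$, \eqref{tangent} gives $g_t\cdot(x_t-q)\ge f(x_t)-m\ge\delta/2$. Put
\[
\Gamma_t=g_t\cdot(x_t-q)+n_t\cdot(x_{t+1}-q)\ge\delta/2 .
\]
The iterates involved are within $CS$ of $a$, and $\|q-a\|\le250\rho$. So telescoping \eqref{step} gives
\begin{equation}\label{regret}
\E\sum\Gamma_t\le CS(S+\rho)=CS^2(1+\gamma\delta).
\end{equation}
This proves the claim if $\gamma\delta\ge1$. The claim is trivial if $\delta<8\epsilon$. We may therefore assume that $\rho\le S$ and $\delta\ge8\epsilon$.

Let $v=(q-o)/\|q-o\|$, and let $u(x)=v^\perp\cdot(x-q)$ be the coordinate across $v$. Define the floor by
\[
V=\{x\in X_0:\ f(x)\le m+\delta/4,\ \ell(x)\le\rho\}.
\]
It is a compact convex subset of $K$ containing $q$, and \eqref{wedge} gives $V\subset B(a,250\rho)$. So $I=u(V)$ is an interval containing $0$, of length at most $500\rho$. We use the Huber-type potential
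\[
H(x)=\int_0^{u(x)}\Pi_I(y)\,dy .
\]
It is convex and nonnegative, and \emph{its Hessian vanishes where $u(x)\notin I$}. Here we use that the plane has only one direction across $v$.

\smallskip\noindent\emph{First-order term.}
Write $\Pi_I(u(x))=\mu\,u(x)$ with $\mu\in[0,1]$, taking $\mu=1$ if $u(x)\in I$. Then $\nabla H(x)$ differs from $\mu(x-q)$ by a multiple of $v$ of length at most $\|x-q\|$.

We check that $\mu(f(x)-m)\ge\delta/4$ at $x=x_t$. This is clear if $\mu=1$. Otherwise take $\mu'\in(\mu,1]$. The point $q+\mu'(x-q)$ lies in $X_0$, has $\ell\le\rho$, and has $u\notin I$. Its value must then exceed $m+\delta/4$. By convexity $\mu'(f(x)-m)>\delta/4$, and we let $\mu'\downarrow\mu$. It follows that
\[
g_t\cdot\nabla H(x_t)\ge\delta/4-CS|g_t\cdot v|,\qquad
n_t\cdot\nabla H(x_{t+1})\ge-CS|n_t\cdot v| .
\]

\smallskip\noindent\emph{Second-order term.}
The Taylor remainder in $H(x_t-\hat g_t)$ is at most $1/2$. It vanishes unless some $x'\in V$ has $|u(x_t)-u(x')|\le1$. Suppose that such an $x'$ exists, and let $h=\rho-\ell(x_t)\ge\rho/2$.

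By \eqref{tangent}, $\ell(x')\in[3\rho/4,\rho]$, so $0\le e'\cdot(x_t-x')\le h$. Also $e'\cdot v\ge1/2$ and $|e'\cdot v^\perp|\le\|q-a\|/\|q-o\|\le\rho/2$. These bounds give $|v\cdot(x_t-x')|\le4h$. Using \eqref{tangent} and $\|g_t\|\le\epsilon$, we get
\[
ph/2\le f(x_t)-f(x')\le g_t\cdot(x_t-x')\le4h|g_t\cdot v|+\epsilon .
\]
Since $\epsilon\le\delta/8\le ph/4$, we conclude that $|g_t\cdot v|\ge p/16\ge1/(16S)$. So in every case the remainder is at most $8S|g_t\cdot v|$.

\smallskip\noindent\emph{Summation.}
By convexity, $H(x_{t+1})\le H(x_t-\hat g_t)-n_t\cdot\nabla H(x_{t+1})$. Therefore
\[
\E_tH(x_{t+1})\le H(x_t)-\delta/4+CS\,\E_t\big(|g_t\cdot v|+|n_t\cdot v|\big).
\]
Write $q-o=(x-o)-(x-q)$ at $x=x_t$ and at $x=x_{t+1}$. Since $\|q-o\|\ge R/2$, this gives
\[
|g_t\cdot v|+|n_t\cdot v|\le2b_t+\frac{2(201+\Gamma_t)}R .
\]
When $\nu>t_j$ we have $H(x_{t_j})\le C\rho S=C\gamma\delta S^2$. Summing and using \eqref{regret}, we obtain
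\[
\frac\delta4\,\E[\nu-t_j]\le C\gamma\delta S^2+CS^2P_j+\frac{CS^3}R .
\]
The left side is at least $\delta S^2\Pr[\nu=t_{j+1}]/8$, which proves the claim.
\end{proof}

Now sum Claims~\ref{exit} and~\ref{cross} over $j\le J$. By Claim~\ref{budget} and $J+1\le C\log T$,
\[
\big(\Pr[\sigma=t_{J+2}]-C\gamma\big)\sum_{j\le J}\delta_j\le\frac{C\kappa}\gamma .
\]
The sum is at least $C_0\kappa/20$. For small $\gamma$ and large $C_0$, we get $\Pr[\sigma=t_{J+2}<T]\le0.01$. This bound is trivially true when $t_{J+2}=T$, so we now drop the assumption $t_{J+2}<T$.

\medskip\noindent\emph{A new flat direction.}
Consider the martingale formed by the last terms of \eqref{depth}, started at time $\sigma$ and stopped on leaving $X_0$. By Kolmogorov's inequality, it stays within $11s_\sigma$ of zero with probability at least $0.99$. Hence, with probability at least $0.95$, all of the following hold: this martingale bound; the conclusions of Lemma~\ref{zoom}; $\Delta_\sigma<10s_\sigma$; and the failure of the event $\{\sigma=t_{J+2}<T\}$.

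Assume these, and suppose that $\sigma'<T$. The only remaining reason for stopping at $\sigma$ is that $\|x_\sigma-a\|\ge10^4s_\sigma$. Then \eqref{wedge} gives $r_\sigma\ge20s_\sigma$, and \eqref{depth} gives $r_{\sigma'}\ge8s_\sigma$. Hence $e'\cdot(a-z')\ge s_\sigma$.

The vector $e'$ is a nonnegative combination of $e_+$ and $e_-$ with total weight at most $1$. So for one choice of sign,
\[
e_\pm\cdot(w_\pm-z')=e_\pm\cdot(a-z')\ge s_\sigma .
\]
This $w_\pm$ is a witness, and its direction from $z'$ makes an angle $\psi\ge89.7^\circ$ with $-e$.

Suppose we started from a ray state. Then $o$ is a second witness, and the two directions make an angle of at least $89^\circ$. If this angle is at least $179^\circ$, we have reached a line state. Otherwise we have reached a corner state.

Suppose we started from a corner state. For every unit vector $v$ within $42^\circ$ of $-e$, the point $z'+Asv/2$ lies in the original flat sector, so it is a witness. Measure angles from $-e$ towards the new direction. By Lemma~\ref{zoom}, the arcs $[-42^\circ,42^\circ]$ and $[42^\circ,\psi]$ are both flat. We have reached a wall state.
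\end{proof}

\subsection{Walls}\label{s:wall}

\begin{lemma}\label{wall}
From a wall state, with probability at least $1/2$, we have $M_t\le k+200$ for all $t\le T$.
\end{lemma}
\begin{proof}
Use coordinates $x=(u,y)$ in which the middle of the flat arc is $-e$, where $e=(0,1)$. Let
\[
\mathcal C=\{y\le-|u|/2\},\qquad\mathcal C^\circ=\{y\ge2|u|\},\qquad F(x)=f(x)+y/s .
\]
The two cones are polar to each other, with half-angles less than $64^\circ$ and $27^\circ$. Note that $|F-f|\le100$ on $X_0$.

For $x\in X_0$ and a unit vector $v\in\mathcal C$, the point $x+Asv/2$ lies in the flat sector. So it belongs to $X$ and has value at most $1$. As $f(x)\ge-200$, convexity gives two facts.
\begin{itemize}
\item If $x\in X_0$ and $x'\in(x+\mathcal C)\cap B(0,100s)$, then $x'\in X_0$ and $F(x')\le F(x)$.
\item At points of $X_0$, all sub-gradients of $F$ and all outer normals of $X$ lie in $\mathcal C^\circ$.
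\end{itemize}
In particular, while $\|x_t\|\le50s$, both $\tilde g_t=g_t+e/s$ and $n_t$ lie in $\mathcal C^\circ$. In this proof we put $b_t=e\cdot\tilde g_t$, so that $\|\tilde g_t\|\le2b_t$.

We compare a smoothed value with a smoothed depth. Fix a smooth probability density $\varphi$ supported in $B(-4e,1)$, and let
\[
\Phi(x,\lambda)=\int F(x+\lambda\zeta)\varphi(\zeta)\,d\zeta,\qquad\Phi_t=\Phi(x_t,s_t).
\]
The set $K+\mathcal C$ has the form $\{y\le h(u)\}$, where $h$ is concave and $\frac12$-Lipschitz. Let $Z$ be a symmetric random variable with $\Pr[|Z|\ge z]=(4/z)^2$ for $z\ge4$, so that $\E|Z|=8$. Define
\[
\xi(x,\lambda)=\frac{\E\,h(u+\lambda Z)-y}\lambda,\qquad\xi_t=\xi(x_t,s_t).
\]
Then $(h(u)-y)/\lambda-4\le\xi(x,\lambda)\le(h(u)-y)/\lambda$. Since $\|x_0\|\le2s$ and $0\in K$, we have $\Phi_0\le0$ and $\xi_0\ge-7$.

Let $\sigma$ be the first time with $\xi_t\ge30$, or $\Phi_t\ge k/2$, or $\|x_t\|>50s$, or $t=T$.

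\begin{claim}\label{value}
For $t<\sigma$, $\E_t\Phi_{t+1}\le\Phi_t+Cb_t/s_t$.
\end{claim}
\begin{proof}
Let $\|x-x_t\|\le1$ and $\lambda\in[s_{t+1},s_t]$. The integral defining $\Phi(x,\lambda)$ involves only points $x'\in B(x_t-4s_te,2s_t)\subset X_0$. A sub-gradient $g'$ of $F$ at such a point makes an angle of at most $57^\circ$ with $x_t-x'$. By monotonicity of sub-gradients, $g'\cdot(x_t-x')\le\tilde g_t\cdot(x_t-x')$. Hence $\|g'\|\le4b_t$. For these $x$ and $\lambda$ we get
\[
\nabla\Phi\in\mathcal C^\circ,\qquad\|\nabla\Phi\|+|\partial_\lambda\Phi|+\lambda\|\nabla^2\Phi\|\le Cb_t .
\]
Any two vectors of $\mathcal C^\circ$ have a nonnegative inner product. So the projection does not increase $\Phi$, and $-g_t\cdot\nabla\Phi\le e\cdot\nabla\Phi/s\le Cb_t/s_t$. The claim follows from Taylor's formula and $s_t-s_{t+1}\le1/s_t$.
\end{proof}

\begin{claim}\label{push}
For $t<\sigma$, we have $\dist(x_t,K)\le6s_t$ and $\E_t\xi_{t+1}\ge\xi_t+(b_t/2-1/s)/s_{t+1}$.
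\end{claim}
\begin{proof}
We first show that for $\|w\|\le1$,
\begin{equation}\label{smooth}
\xi(x+w,s_{t+1})\ge\xi(x,s_t)+w\cdot\nabla\xi(x,s_{t+1})+(h(u)-y)\,\omega_t .
\end{equation}
The terms involving $y$ cancel, and equality holds for affine $h$. Our $h$ is an affine function plus a positive mixture of functions $-|u-u_0|$. So it suffices to treat $h(u)=-|u|$.

Put $v=|u|/(4\lambda)$. A direct computation gives $\E|u+\lambda Z|/\lambda=4\chi(v)$, where $\chi(v)=2$ for $v\le1$ and $\chi(v)=v+1/v$ for $v\ge1$. Inequality \eqref{smooth} says that the Taylor remainder of $4\chi$ in $u$ is at most the decrease of $4(\chi(v)-v)$ as $\lambda$ goes from $s_t$ to $s_{t+1}$.

During that change, $\log v$ increases by at least $1/(2s_t^2)$. The derivative of $\chi(v)-v$ in $\log v$ is $-\min\{v,1/v\}$, so the decrease is nonnegative. Now evaluate $v$ at $\lambda=s_t$. Since $\chi''=2v^{-3}\mathbf 1\{v>1\}$ and $s_t\ge100$, the remainder vanishes unless $v\ge0.99$. In that case the remainder is at most $1/(s_t^2v)$, and the decrease is at least $1/(s_t^2v)$. This proves \eqref{smooth}.

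For $g\in\mathcal C^\circ$ we have $-g\cdot\nabla\xi\ge\frac34(e\cdot g)/\lambda$, because $h$ is $\frac12$-Lipschitz. So the projection does not decrease $\xi$, and \eqref{smooth} gives
\[
\E_t\xi_{t+1}\ge\xi_t+\frac{3b_t/4-1/s}{s_{t+1}}-(y_t-h(u_t))\,\omega_t .
\]
Since $\Phi_t<k/2$, some $x'\in X_0$ within $6s_t$ of $x_t$ has $F(x')<k/2$. This point lies in $K$, which proves the first assertion. It also shows that $y_t-h(u_t)\le9s_t$.

If $y_t\le h(u_t)$ we are done. Otherwise $f(x_t)>k$, so
\[
12b_ts_t\ge F(x_t)-F(x')\ge k/2-100 .
\]
For large $C_0$ this gives $b_t\ge20/s_t$, and hence $(y_t-h(u_t))\omega_t\le b_t/(4s_{t+1})$.
\end{proof}

If $\sigma>0$, then $\xi_\sigma\le32$. So Claim~\ref{push} and \eqref{sums} give $\E\sum_{t<\sigma}b_t/s_t\le C$, and Claim~\ref{value} gives $\E\Phi_\sigma\le C$. Since $\Phi_\sigma\ge-300$, we obtain $\Pr[\Phi_\sigma\ge k/2]\le0.01$.

Let $N_t=\sum_{\sigma\le i<t}(g_i-\hat g_i)$. By Kolmogorov's inequality and Lemma~\ref{local}, the following hold together with probability at least $0.97$: $\Phi_\sigma<k/2$, $\max_t\|N_t\|\le10s_\sigma$, and $\max_t\|x_t\|\le50s$. Assume that they do.

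For $t\le\sigma$ we have $\Phi_t<k/2$, so $\dist(x_t,K)\le6s_t$ and $M_t\le k+18$. If $\sigma<T$, then $h(u_\sigma)-y_\sigma\ge30s_\sigma$. Since $-\mathcal C^\circ\subset\mathcal C$, for $t\ge\sigma$ we have
\[
x_t\in x_\sigma+N_t+\frac{t-\sigma}s\,e+\mathcal C\subset K+\mathcal C .
\]
The inclusion uses $(t-\sigma)/s\le s_\sigma$. Therefore $F(x_t)\le k+100$, and $M_t\le f(x_t)\le k+200$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Lemmas~\ref{wait}, \ref{line} and~\ref{corner} give the chain
\[
\text{any state}\to\text{calm}\to\text{ray}\to(\text{line}\to)\ \text{corner}\to\text{wall},
\]
and Lemma~\ref{wall} covers the rest of the run. We apply each lemma conditionally on the history at the end of the previous one. There are at most six steps. So from any state, with conditional probability at least $2^{-6}$, the envelope never rises by more than $C_1\kappa$, where $C_1$ is absolute.

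We finish with the usual John--Nirenberg iteration. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $M_t>M_{\tau_i}+C_1\kappa$. Then $\Pr[\tau_i\le T]\le(1-2^{-6})^i$. One step raises the envelope by at most $2$, so
\[
\Pr[M_T>M_0+i(C_1\kappa+2)]\le(1-2^{-6})^i .
\]
Finally, $M_0\le f^*+D^2/(2T)$, and the Lipschitz bound gives $f(x_T)\le M_T+\epsilon^2s_T^2/2\le M_T+5000$. Restoring $\eta$ and $G$ gives the tail bound, and integrating it gives the bound in expectation.
\end{proof}

\begin{corollary}\label{cor}
Let $\eta=D/(G\sqrt T)$. Let $\mathcal R_d$ be the supremum of $(\E f(x_T)-f^*)\sqrt T/(GD)$ over instances of slope $\epsilon$ in $\R^d$ whose domain has diameter at most $D$. For large $T$ and $T^{-0.49}\le\epsilon\le1$, we have $\mathcal R_1=\Theta(1)$ and
\[
c\Big(1+\frac{\epsilon\log T}{\log\log T}\Big)\le\mathcal R_2\le C(1+\epsilon\log T),\qquad
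\mathcal R_d=\Theta\Big(\frac{\log T}{\log\log T}\Big)\ \text{ for each fixed }d\ge3 .
\]
\end{corollary}
\begin{proof}
Exact gradient descent on $f(x)=Gx/(2\sqrt T)$ over $[0,D]$, started at $D$, ends at $D/2$. So $\mathcal R_d\ge1/4$ for every $d$. The other lower bounds come from Theorem~\ref{lower}. The upper bound for $d=2$ is Theorem~\ref{upper}. For $d\ne2$ it is Theorem~\ref{known}, applied after dividing $f$ by $2G$ and multiplying $\eta$ by $2G$.
\end{proof}

\section{Conclusion}

When the slope is small compared with the noise, the final iterate of SGD is optimal in dimensions one and two, and it is sub-optimal from dimension three on. The known planar loss therefore requires steps long enough to jump over the floor of a valley. The three-dimensional loss persists even when a single step changes the objective by a polynomially small fraction of $\eta G^2$.

Our planar bounds match when $\epsilon=O(1/\log T)$, and for constant $\epsilon$ the sharp rate is that of \cite{BCCPc}. In between, a gap of at most $\log\log T$ remains. We expect the lower bound to be the truth there, but we have not proved this. We also leave open whether the same critical dimension appears for strongly convex functions with step sizes $1/t$.

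\end{document}
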